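# Under Monotone Margin Conditions, Linear Programming Is an Optimal Learner of Score Functions for pAp@k unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

The pAp@k metric for recommender systems is optimized through surrogates, each justified by a margin condition on the data. We determine how much any efficient method can gain from such a condition. Fix $k$, and suppose that some linear scorer has zero risk on every user, with margins over the top negative that lie in a given symmetric, upward-closed set. We associate an explicit number $r$ with this set. Linear programming achieves risk $r+\epsilon$. Unless NP = RP, no polynomial-time learner guarantees $r-\epsilon$, **whatever function it outputs**, as long as each item is scored from its own feature vector. The lower bound uses growing dimension and lists of a constant length that depends on $\epsilon$. For the weak margin condition, $r=1$ as soon as users may have $k+1$ positives. We also treat data that satisfy no margin condition. When users have boundedly many positives, minimizing the convex envelope of a monotone piecewise-linear loss of the margins gives the best polynomial-time guarantee in terms of that loss, in the same sense.

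## 1. Introduction

A recommender system shows each user a few items, and users differ widely in how many items they find relevant. The pAp@k metric (Budhiraja et al., 2020) was designed for this situation. It compares a user's $k$ highest-scored negatives with the $\beta=\min(n_+,k)$ highest-scored positives, where $n_+$ is the number of positives.

Hiranandani et al. (2020) developed four surrogates for pAp@k and paired each with a margin condition, following the treatment of precision@k by Kar et al. (2015). The least restrictive condition, the *weak margin*, asks only that some $\beta$ positives clearly outrank all negatives. Its surrogate is non-convex. The convex surrogates need conditions that also constrain the remaining positives, although the metric ignores those positives.

Are these extra constraints an artifact of the method? A better surrogate, a non-convex optimizer, or a richer model such as a deep network might need less. We show that, in the worst case, none of them helps. What can be learned is decided by the *tail averages* of the positives' margins. Table 1 lists the outcome for several conditions.

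**Table 1:** The best pAp@k risk that a polynomial-time learner of score functions can guarantee, up to any $\epsilon>0$ and unless NP = RP. In every row some linear scorer has risk zero.

| Condition realized by a linear scorer | Best risk |
|---|---|
| Strong margin or moderate margin | $0$ |
| $\beta$-margin, with $n_+\ge 2\beta-1$ | $0$ |
| Weak margin, with $n_+\le k$ | $0$ |
| Weak margin, with a fixed $n_+>k$ and all margins $\ge -b$, where $b>0$ | $\min\{1,(\lceil b(n_+-k)\rceil-1)/k\}$ |
| Weak margin, with $n_+=k+1$ | $1$ |

Our contributions are as follows. Throughout, $k$ is fixed, and the lower bounds assume NP $\ne$ RP.

- We prove a lower bound that applies to all score functions (Section 4). Given a finite distribution of margin vectors attained by a linear scorer, an efficient learner cannot in general do better than the *mean* of that distribution.
- We find the optimal risk under every symmetric, upward-closed condition on the margins that implies zero risk (Section 5.1). The risk can be driven to zero exactly when the condition implies the $(k,\gamma)$-margin condition of Kar et al. (2015), taken with $\gamma=0$ and with $\beta$ in place of $k$.
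- For boundedly many positives and any monotone piecewise-linear loss of the margins, we show that its convex envelope is an optimal surrogate (Section 5.3).
- We give matching algorithms, which use linear programming and output linear scorers (Section 6).

The lower bounds do not cover re-rankers that score an item using the other items in its list. All proofs are in the appendix.

## 2. Related Work

The closest works are those of Kar et al. (2015) and Hiranandani et al. (2020). They give sufficient conditions for the consistency of particular surrogates, and prove no converse. The tail-average condition is due to Kar et al. Our contribution is its necessity, together with the exact risk when it fails. Other negative results concern convex surrogates alone (Calauzènes et al., 2012; Ben-David et al., 2012; Zhang, 2026) and place no limit on other algorithms.

NP-hardness results for learning linear models usually restrict the output. It may have to be a halfspace (Guruswami & Raghavendra, 2009), a function of a few halfspaces (Khot & Saket, 2011), or a low-degree polynomial threshold function (Bhattacharyya et al., 2018). The hardness of fitting weak multiclass labels (Beygelzimer et al., 2019) is likewise for linear predictors. Results for unrestricted classifiers use stronger assumptions (Daniely, 2016), and there are barriers to basing them on NP-hardness (Applebaum et al., 2008). Our proof exploits a property that classifiers lack: a score function, however complex, orders items transitively.

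Hardness for arbitrary orderings of an explicit set of items is known when not all constraints can be met (Cohen et al., 1999), and is tight under the Unique Games Conjecture (Guruswami et al., 2011). Such instances cannot prove hardness under a margin condition. If an explicit set of items has an ordering of risk zero, one can be found greedily, by repeatedly placing an item that is not a negative of any user who still lacks $\beta$ placed positives. Our hard distributions have exponentially many items, so the difficulty lies in generalizing.

The form of our results, in which one relaxation is optimal for a whole family of problems, follows Raghavendra (2008). We borrow three techniques: folding over a subspace (Gopalan et al., 2010; Khot & Saket, 2011), the combination of Russo's formula with Friedgut's theorem (Dinur & Safra, 2005), and decoding from a maximal family of disjoint sets (Dinur et al., 2005). To our knowledge, the use of random user offsets and padded negatives to handle arbitrary score functions is new.

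## 3. Preliminaries and Background

A user $S$ consists of positives $x_1^+,\dots,x_{n_+}^+$ and negatives $x_1^-,\dots,x_{n_-}^-$ in $\mathbb Q^d$, with $n_+\ge1$ and $n_-\ge k$. Feature vectors may repeat. A *score function* is any map $f:\mathbb Q^d\to\mathbb R$. We identify $w\in\mathbb R^d$ with the linear scorer $x\mapsto w^Tx$.

**Definition 1 (pAp@k risk).** Let $\beta=\min(n_+,k)$, and index the positives and the negatives separately in decreasing order of score. Then
$$\widehat R(f;S)=\frac1{\beta k}\sum_{i=1}^\beta\sum_{j=1}^k\mathbb 1\big[f(x^+_{(i)})\le f(x^-_{(j)})\big].$$
For a distribution $\mathcal D$ over users, $R(f;\mathcal D)=\mathbb E_{S\sim\mathcal D}\,\widehat R(f;S)$.

The *margin vector* $s=s(f;S)\in\mathbb R^{n_+}$ has entries $s_a=f(x_a^+)-\max_jf(x_j^-)$. Write $s_{(1)}\ge\dots\ge s_{(n_+)}$ for its sorted entries, and put
$$\ell(s)=\frac{\#\{i\le\beta:s_{(i)}\le0\}}{\beta},\qquad \ell^<(s)=\frac{\#\{i\le\beta:s_{(i)}<0\}}{\beta}.$$
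Directly from the definition,
$$\widehat R(f;S)\le\ell(s(f;S)),\quad\text{with equality if the top $k$ negatives have equal scores.}\tag{1}$$
This is the only property of pAp@k that we use. Our theorems therefore also hold for the precision@k risk, normalized by $\beta$ and with ties broken against positives.

A *learner* receives independent users from $\mathcal D$. It runs in time polynomial in $d$, a bound $n$ on the list length, and the bit length of the features. It outputs a Boolean circuit that computes a score function. It *guarantees* risk $a$ on a class of distributions if, for each of them, $R(f;\mathcal D)\le a$ with probability at least $2/3$.

### 3.1. Background: Label Cover and Juntas

A label cover instance is a bipartite graph $(U,V,E)$ with a map $\pi_e:[N]\to[N]$ on each edge. A labeling $\sigma:U\cup V\to[N]$ satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

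**Fact 1** (Arora et al., 1998; Raz, 1998; Feige, 1998). *For every $\zeta>0$ there are constants $N,\Delta$ and a polynomial-time map from 3-CNF formulas to label cover instances with the following properties. All degrees lie in $[1,\Delta]$, and all vertices of $U$ have the same degree. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\zeta$.*

Let $\nu_p$ be the law of a random subset of $[N]$ that contains each element independently with probability $p$. The *total influence* of a family $\mathcal F\subseteq2^{[N]}$ is the expected number of elements whose flip changes membership in $\mathcal F$. For upward-closed $\mathcal F$, Russo's formula states that the total influence equals $\frac{d}{dp}\nu_p(\mathcal F)$.

**Fact 2** (Friedgut, 1998; see O'Donnell, 2014, Chapter 10). *For all $a,I,\delta>0$ there is $K$, independent of $N$, with the following property. If $p\in[a,1-a]$ and $\mathcal F$ has total influence at most $I$ under $\nu_p$, then $\nu_p(\mathcal F\triangle\mathcal J)\le\delta$ for some family $\mathcal J$ that depends on at most $K$ elements.*

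## 4. A Lower Bound for All Score Functions

A convex program that accepts several margin vectors also accepts their mean, and the mean may rank poorly. Our main technical result is that this limitation applies to every efficient learner.

**Theorem 1.** *Fix $k$, $\epsilon>0$, and distributions $P_1,\dots,P_L$, where $P_l$ has finite support in $\mathbb Q^{n_l}$, rational probabilities, and mean $\mu_l$. There are a constant $q$ and a polynomial-time map from 3-CNF formulas to samplers of user distributions $\mathcal D$, with $n_-\le q$, such that:*

*(a) If the formula is satisfiable, there is $w\in\mathbb Q^d$ for which $s(w;S)$ has exactly the law $\frac1L\sum_lP_l$. Moreover, $\|w\|_2\|x\|_2=O(d)$ for every item $x$.*

*(b) If the formula is unsatisfiable, every function $f:\mathbb Q^d\to\mathbb R$ satisfies*
$$R(f;\mathcal D)\ge\frac1L\sum_{l=1}^L\ell^<(\mu_l)-\epsilon.$$

Part (b) assumes nothing about $f$, not even computability. Two features of the construction supply the missing structure.

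First, all items of a user are translated by a common random offset $z$. Call a vector $X$ an *ascent* if $z+X$ outranks $z$. The law of $z$ is nearly invariant under translation and the ranking is transitive, so the probability of an ascent is nearly subadditive in $X$.

Second, each user has many negatives lying coordinatewise below $z$. A positive must beat all of them. This lets us replace $f$ by a local maximum of $f$, which behaves monotonically.

A random vector with independent, identically distributed coordinates of negative mean splits into a constant number of pieces. Each piece raises one random set of coordinates, lowers another of the same density, and shifts all coordinates slightly down. If such a piece is often an ascent, Friedgut's theorem yields a small set of coordinates that outweighs all the others. These small sets decode to a good labeling. Appendix A gives the full proof.

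## 5. Optimal Guarantees for pAp@k

### 5.1. Margin Conditions

**Definition 2 (Monotone margin condition).** A *monotone margin condition* is a nonempty set $\mathcal A\subseteq\bigcup_{n_+\ge1}\mathbb R^{n_+}$ that is closed under permuting coordinates and under increasing them, and on which $\ell=0$. A distribution *satisfies* $\mathcal A$ if some $w$ has $s(w;S)\in\mathcal A$ almost surely.

**Definition 3 (Tail averages and threshold).** Let
$$\tau_i(s)=\frac{s_{(i)}+\dots+s_{(n_+)}}{n_+-i+1},\qquad r(\mathcal A)=\max_{s\in\mathcal A}\frac{\#\{i\le\beta:\tau_i(s)<0\}}{\beta}.$$

The maximum exists because $\beta\le k$. Each $\tau_i$ is the least average of $n_+-i+1$ coordinates, so it is concave and nondecreasing in $s$. Also $\tau_1\ge\tau_2\ge\cdots$ and $\tau_i(s)\le s_{(i)}$.

**Theorem 2.** *Fix $k$ and a monotone margin condition $\mathcal A$. Let $r=r(\mathcal A)$ and $\epsilon>0$. On distributions that satisfy $\mathcal A$:*

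*(a) A learner that outputs linear scorers guarantees risk $r+\epsilon$. Its running time is also polynomial in $1/\epsilon$.*

*(b) Unless NP = RP, no learner guarantees risk $r-\epsilon$. This holds even if the list length is bounded by a constant that depends on $k$, $\mathcal A$ and $\epsilon$.*

Our proof of the exact threshold needs many negatives per user. The distinction between zero and nonzero risk needs only $k$ of them.

**Corollary 1.** *If $\tau_\beta\ge0$ throughout $\mathcal A$, every positive risk can be guaranteed. Otherwise, unless NP = RP, there is $\epsilon_0>0$ such that no learner guarantees risk $\epsilon_0$, even when $n_-=k$.*

For $k=1$ and the weak margin, hardness thus appears with two positives and one negative per user.

### 5.2. Comparing the Margins

In our notation, the conditions of Hiranandani et al. (2020) are:

- *Strong margin:* $s_{(n_+)}\ge1$.
- *Moderate margin:* $s_{(\beta)}\ge1$ and $s_{(n_+)}\ge0$.
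- *$\beta$-margin:* the lowest $\beta$ entries of $s$ average at least $1$.
- *Weak margin:* $s_{(\beta)}\ge1$.

The first two imply $\tau_\beta\ge1/(n_+-\beta+1)$. The third implies $\tau_\beta\ge1$ when $n_+\ge2\beta-1$. For smaller $n_+$ it does not imply zero risk, as $k=2$ and $s=(3,-1)$ show, so Proposition 3 of that paper needs this restriction. With the restriction, the single convex surrogate
$$\frac1\beta\sum_{i=1}^{\beta}\big(1-\tau_i(s)\big)_+$$
covers all three conditions. It upper bounds $\ell$, and it vanishes under each of them after $w$ is rescaled.

The weak margin coincides with the strong margin when $n_+\le k$. When $n_+=k+1$, it contains $(1,\dots,1,-k-1)$, for which $\tau_1<0$, and so $r=1$. For a fixed $n_+>k$ and margins at least $-b$, the worst vector has $k$ entries equal to $1$ and the rest equal to $-b$. Then $\tau_i<0$ exactly when $k-i+1<b(n_+-k)$. This gives Table 1.

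### 5.3. Surrogates without a Margin Condition

On noisy data, one bounds the learner's risk by the least surrogate loss of a linear scorer. We now allow this reference loss to be non-convex.

**Definition 4 (Benchmark).** Fix a bound $n_0$ on $n_+$. A *benchmark* is a function $\phi:\bigcup_{n_+\le n_0}\mathbb R^{n_+}\to[0,\infty)$ that is continuous and nonincreasing in each coordinate. Let $\psi$ be its convex envelope, that is, its largest convex minorant, taken separately for each $n_+$. For $c>\inf\phi$, define
$$\Gamma_\phi(c)=\sup\big\{\mathbb E\,\ell(s):\ s\text{ is a finitely supported random margin vector with }\mathbb E\,\psi(s)<c\big\}.$$

The curve $\Gamma_\phi$ converts a bound on the convex surrogate $\psi$ into a bound on the risk, in the spirit of Bartlett et al. (2006).

**Theorem 3.** *Fix $k$, a benchmark $\phi$, a level $c>\inf\phi$, and $\epsilon>0$. Consider distributions with $n_+\le n_0$ and $\inf_w\mathbb E\,\phi(s(w;S))<c$.*

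*(a) If $\phi$ is piecewise linear with finitely many rational pieces, a learner that minimizes $\psi$ over linear scorers guarantees risk $\Gamma_\phi(c)+\epsilon$.*

*(b) For every benchmark, unless NP = RP, no learner guarantees risk $\Gamma_\phi(c)-\epsilon$. This holds even if the list length is bounded by a constant that depends on $k,\phi,c,\epsilon$.*

Suppose that $\phi$ is as in (a) and NP $\ne$ RP. Then risk $c+\epsilon$ can be guaranteed at every level $c$, for every $\epsilon>0$, **if and only if a convex function lies between $\ell$ and $\phi$**. Indeed, $\psi\ge\ell$ gives $\Gamma_\phi(c)\le c$, while $\psi(s)<c<\ell(s)$ gives $\Gamma_\phi(c)>c$.

Benchmarks see the negatives only through the highest one. For $k\ge2$, Theorem 3 does not give the optimal curve for losses that also use the lower negatives.

## 6. Linear Programming Algorithms and Generalization

Algorithm 1 imposes one tail-average constraint per user. It then moves to a generic feasible point, which removes the ties that these non-strict constraints allow.

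> **Algorithm 1: LP-pAp@k**
>
> **Input:** training users, $k$, and $r=r(\mathcal A)$.
>
> 1. For each user set $j=\lceil(1-r)\beta\rceil$. Let $\mathcal C$ be the cone of all $w$ with $\tau_j(s(w;S))\ge0$ for every user who has $j\ge1$.
> 2. For each positive $x^+$ and negative $x^-$ of the same user, maximize and minimize $w^T(x^+-x^-)$ over $\mathcal C\cap[-1,1]^d$. Call the optimizers $w_1,\dots,w_T$.
> 3. Find an integer $a\in[T^2+1]$ such that $\bar w=\sum_ia^iw_i$ ties only pairs that every $w_i$ ties.
>
> **Return** $\bar w$.

**Proposition 1.** *Suppose that some $w^*$ has $s(w^*;S)\in\mathcal A$ for all training users. Then Algorithm 1 runs in polynomial time, and $\ell(s(\bar w;S))\le r$ for all training users.*

A standard capacity bound carries this over to new users.

**Proposition 2.** *For lists of at most $n$ items and any $a$, the sets $\{S:\ell(s(w;S))>a\}$, $w\in\mathbb R^d$, form a class of VC dimension $O(d\log n)$.*

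## 7. Conclusion

We determined the best pAp@k risk that a polynomial-time learner of score functions can guarantee under each monotone margin condition, assuming NP $\ne$ RP. Linear programming attains it. The constraints that convex surrogates place on low-ranked positives thus reflect a computational obstacle, which richer score functions do not remove.

Our hard instances have normalized margin as small as order $1/d$, and the proof needs each item to be scored on its own. It gives no lower bound for constant normalized margins or for listwise re-rankers.

## Appendix A. Proof of Theorem 1

### A.1. Construction

**Constants.** Write each $P_l$ as the uniform distribution on a list $b^{l,1},\dots,b^{l,m}$, with a common length $m\ge2$ and repetitions allowed. Choose a positive integer $\lambda_0$ that clears the denominators of all $b^{l,c}$ and all $\mu_l$.

Call a pair $(l,a)$ *deficient* if $\mu_{l,a}<0$. For such a pair, the vector $\big(\lambda_0(b_a^{l,c}-\mu_{l,a})\big)_{c\in[m]}$ is integral and has sum zero. Hence it can be written as
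$$\sum_{i=1}^J(e_{c_i}-e_{c_i'}),\tag{2}$$
where the $e_c$ are the standard basis vectors of $\mathbb R^m$. By allowing $c_i=c_i'$, we can use one $J\ge1$ for all deficient pairs. Set
$$h=2J,\qquad\lambda=h\lambda_0,\qquad W=J(7h+4)+\lambda\max_{l,a}|\mu_{l,a}|.$$

Take a label cover instance from Fact 1. We will choose the constant $\zeta$ below, in terms of $\epsilon$ and the constants above. This choice fixes $N$ and $\Delta$. A large integer constant $M$ is chosen last.

**Features.** Let $d=|U|N$. Let $H\subseteq\mathbb R^{U\times[N]}$ be the subspace of all $w$ such that
$$\sum_{i:\pi_e(i)=j}w_{u,i}=\sum_{i:\pi_{e'}(i)=j}w_{u',i}$$
for every $j\in[N]$ and every two edges $e=(u,v)$ and $e'=(u',v)$. The orthogonal projection $\Pi$ onto $H$ is rational and computable in polynomial time. For $x\in\mathbb Z^N$, define
$$x^u=\Pi\sum_ix_ie_{u,i}\quad(u\in U),\qquad x^v=(x\circ\pi_e)^u\quad(v\in V,\ e=(u,v)).$$
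The vector $x^v$ does not depend on the edge $e$, because two choices differ by the projection of a vector orthogonal to $H$.

We write $\mathbf 1$ for the all-ones vector in $\mathbb Z^N$ and $\mathbf 1_A$ for the indicator of $A\subseteq[N]$. For an edge $e=(u,v)$ we have $\mathbf 1^u=\mathbf 1^v$ and $\mathbf 1_A^v=\mathbf 1^u_{\pi_e^{-1}(A)}$.

**Offsets.** Let $z$ be the image under $\Pi$ of a uniform element of $[M]^{U\times[N]}$. For every vertex $t$ and every $x\in\mathbb Z^N$,
$$d_{\rm TV}(z+x^t,\,z)\le N\|x\|_\infty/M.\tag{3}$$
We also use (3) conditionally on random variables that are independent of $z$ and determine $t$ and $x$. All shifts below are bounded by constants that do not depend on $M$. We write $o(1)$ for a term of size at most $C/M$, where $C$ depends only on the other constants. In particular, $C$ does not depend on the size of the instance, on $f$, or on the index $\rho$ introduced next.

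**Users.** For a vertex $t$ and an integer $\rho\ge0$, let
$$C_t(\rho)=\Big\{\sum_{u\in U:\ {\rm dist}(u,t)\le\rho}(\kappa_u)^u\ :\ \kappa_u\in\{0,\dots,\rho\}^N\Big\},$$
where dist is the graph distance. To sample a user, draw $l\in[L]$, $u\in U$ and $\chi\in[m]^N$ uniformly, and draw $z$, all independently.

- The positives are $z+(X_a)^u$ for $a\in[n_l]$, where $X_a=(\lambda b_a^{l,\chi_i})_{i\in[N]}\in\mathbb Z^N$.
- The negatives are $k$ copies of $z-\kappa$ for each $\kappa\in C_u(W)$.

Since degrees are at most $\Delta$, the number of negatives is bounded by a constant $q$.

### A.2. Satisfiable Formulas

Let $\sigma$ satisfy every edge, and put $w_{u,i}=\mathbb 1[\sigma(u)=i]/\lambda$. Then $w\in H$, so $w^Tx^u=x_{\sigma(u)}/\lambda$ for all $x$ and $u$.

It follows that $w^T\kappa\ge0$ on $C_u(W)$, with equality at $\kappa=0$. The top negative therefore has score $w^Tz$, and the margin vector is $b^{l,\chi_{\sigma(u)}}$. This vector has the required law.

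Every item is the projection of a vector with bounded entries, so it has norm $O(\sqrt d)$. Also $\|w\|_2\le\sqrt d$. This proves (a).

### A.3. Unsatisfiable Formulas

Fix any $f:\mathbb Q^d\to\mathbb R$, and define its local maxima
$$g_t^\rho(y)=\max_{\kappa\in C_t(\rho)}f(y-\kappa).$$
Then $g_t^0=f$, and $g_t^\rho$ is nondecreasing in $\rho$. A user's top negative has score $g_u^W(z)$. We will use two inequalities:
$$g_t^\rho(y)\le g_t^{\rho+j}(y+x^t)\qquad\text{for }x\in\{0,\dots,j\}^N,\tag{4}$$
$$g_t^\rho(y)\le g_{t'}^{\rho+1}(y)\qquad\text{for adjacent }t,t'.\tag{5}$$
They follow from the inclusions $C_t(\rho)+x^t\subseteq C_t(\rho+j)$ and $C_t(\rho)\subseteq C_{t'}(\rho+1)$.

We begin with a standard consequence of Fact 2.

**Lemma 1.** *For $0<p<p'<1$ and $\eta>0$ there is $K$, independent of $N$, with the following properties.*

*(i) If $\mathcal F$ is upward closed and $\nu_p(\mathcal F)\ge\eta$, then some $Q$ with $|Q|\le K$ satisfies $\Pr_{B\sim\nu_{p'}}[B\cup Q\in\mathcal F]\ge0.9$.*

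*(ii) If $\mathcal F$ is downward closed and $\nu_{p'}(\mathcal F)\ge\eta$, then some $Q$ with $|Q|\le K$ satisfies $\Pr_{B\sim\nu_p}[B\setminus Q\in\mathcal F]\ge0.9$.*

*Proof.* (i) By Russo's formula and the mean value theorem, $\mathcal F$ has total influence at most $1/(p'-p)$ at some $p''\in(p,p')$. Fact 2 gives a family $\mathcal J$ that depends on a set $Q$ of bounded size and has $\nu_{p''}(\mathcal F\triangle\mathcal J)\le\eta/20$.

Since $\nu_{p''}(\mathcal F)\ge\eta$, we have $\nu_{p''}(\mathcal J)\ge\eta/2$, and so $\nu_{p''}(\mathcal F\mid\mathcal J)\ge0.9$. Thus $\mathcal F$ has conditional probability at least $0.9$ given some value of $B\cap Q$. Enlarging that value to $Q$, and raising $p''$ to $p'$, cannot lower this probability.

(ii) Apply (i) to the complements of the sets in $\mathcal F$, with densities $1-p'<1-p$. ∎

The next lemma says that raising a sparse random set of coordinates by $h$ rarely outweighs raising all coordinates by $1$. It holds for every label cover instance.

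**Lemma 2.** *Let $\alpha=1/(hj+1)$ for an integer $j\ge1$, and let $T\sim\nu_\alpha$ be independent of $z$. For every vertex $t$ and every $\rho$,*
$$\Pr\big[g_t^\rho(z+h\mathbf 1_T^t)>g_t^{\rho+h+1}(z+\mathbf 1^t)\big]\le h^2\alpha+o(1).$$

*Proof.* We omit $t$ from the notation. Color each element of $[N]$ independently and uniformly with one of $hj+1$ colors. Let $T$ be the class of the first color. Index the other classes as $T_{i,i'}$, with $i\in[h]$ and $i'\in[j]$, and let $B_i=\bigcup_{i'}T_{i,i'}$. Put
$$x_i=(h-i)\mathbf 1_T+\mathbf 1_{B_1}+\dots+\mathbf 1_{B_i}.$$
Then $x_0=h\mathbf 1_T$ and $0\le x_h\le\mathbf 1$.

Fix $i\in[h]$ and let $z_i=z+x_{i-1}-\mathbf 1_T$. By (3), the joint law of $z_i$ and the coloring is within $o(1)$ of a law under which they are independent. Under that law, the $j+1$ numbers
$$g^{\rho+i-1}(z_i+\mathbf 1_A),\qquad A\in\{T,T_{i,1},\dots,T_{i,j}\},$$
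are exchangeable. The first is strictly the largest with probability at most $1/(j+1)$.

So, except with probability $1/(j+1)+o(1)$, some $i'$ satisfies
$$g^{\rho+i-1}(z+x_{i-1})\le g^{\rho+i-1}(z_i+\mathbf 1_{T_{i,i'}})\le g^{\rho+i}(z_i+\mathbf 1_{B_i})=g^{\rho+i}(z+x_i),$$
where the second inequality is (4). Chain these $h$ bounds, and apply (4) once more to pass from $x_h$ to $\mathbf 1$. The total failure probability is at most $h/(j+1)+o(1)$, and $h/(j+1)\le h^2\alpha$. ∎

When the instance has small value, the same conclusion holds for sets of bounded size, even if they are chosen after seeing $z$.

**Lemma 3.** *For all $K\ge1$ and $\eta>0$ there is $\zeta_0=\zeta_0(h,K,\eta)>0$ with the following property. If the instance has value at most $\zeta_0$ and $M$ is large enough, then for every $\rho$,*
$$\Pr_{u,z}\big[\exists Q\subseteq[N],\ |Q|\le K:\ g_u^\rho(z+h\mathbf 1_Q^u)>g_u^{\rho+3h+3}(z+\mathbf 1^u)\big]\le\eta.$$

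*Proof.* Choose $\alpha$ as in Lemma 2 with $h^2\alpha\le\eta/8$, and let $D=\alpha^{-K}$. For $v\in V$, call a set $Q'\subseteq[N]$ *heavy for $(v,z)$* if $1\le|Q'|\le K$ and
$$g_v^{\rho+h+1}(z+h\mathbf 1_{Q'}^v)>g_v^{\rho+3h+2}(z+\mathbf 1^v).$$
Call $(v,z)$ *crowded* if it has $D$ pairwise disjoint heavy sets.

If $(v,z)$ is crowded, then $T\sim\nu_\alpha$ contains a heavy set with probability at least $1-(1-\alpha^K)^D\ge1/2$. When it does, (4) gives
$$g_v^{\rho+2h+1}(z+h\mathbf 1_T^v)>g_v^{\rho+3h+2}(z+\mathbf 1^v).$$
By Lemma 2, for each $v$ the pair $(v,z)$ is therefore crowded with probability at most $2h^2\alpha+o(1)\le\eta/2$.

If $(v,z)$ is not crowded, let $I_v$ be the union of a maximal family of pairwise disjoint heavy sets. Then $|I_v|\le KD$, and $I_v$ meets every heavy set.

Whenever the event in the lemma holds for $(u,z)$, choose a witness $Q_u$. It is nonempty by (4). For every edge $e=(u,v)$, the set $Q'=\pi_e(Q_u)$ is heavy for $(v,z)$. Indeed, $Q_u\subseteq\pi_e^{-1}(Q')$, so (4) and (5) give
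$$g_v^{\rho+h+1}(z+h\mathbf 1_{Q'}^v)\ge g_u^\rho(z+h\mathbf 1_{Q_u}^u)>g_u^{\rho+3h+3}(z+\mathbf 1^u)\ge g_v^{\rho+3h+2}(z+\mathbf 1^v).$$

Suppose that the event has probability greater than $\eta$. A uniform edge has a uniform endpoint in $U$. Hence there is a value of $z$ for which at least an $\eta/2$ fraction of the edges $(u,v)$ have $Q_u$ defined and $(v,z)$ not crowded.

Fix this $z$. Label each $u$ uniformly from $Q_u$ and each $v$ uniformly from $I_v$, independently, and use arbitrary labels where these sets are undefined or empty. Each of the edges above is satisfied with probability at least $1/(K^2D)$. The value of the instance is thus at least $\eta/(2K^2D)$. Taking $\zeta_0=\eta/(4K^2D)$ gives a contradiction. ∎

For a bounded random vector $X\in\mathbb Z^N$, independent of $(u,z)$, and an integer $j\ge0$, define the *ascent probability*
$${\rm asc}_j(X)=\sup_{\rho\ge0}\ \Pr\big[g_u^\rho(z+X^u)>g_u^{\rho+j}(z)\big].$$
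It is nonincreasing in $j$. For any bounded pair $(X,Y)$ that is independent of $(u,z)$,
$${\rm asc}_{j+j'}(X+Y)\le{\rm asc}_j(X)+{\rm asc}_{j'}(Y)+o(1).\tag{6}$$
To see this, suppose that $g_u^\rho(z+X^u+Y^u)>g_u^{\rho+j+j'}(z)$. Then either
$$g_u^\rho(z+Y^u+X^u)>g_u^{\rho+j}(z+Y^u)\qquad\text{or}\qquad g_u^{\rho+j}(z+Y^u)>g_u^{\rho+j+j'}(z).$$
Apply (3) to the first event, conditionally on $(u,X,Y)$. Note that $X$ and $Y$ need not be independent of each other.

**Lemma 4.** *For every $\eta\in(0,1)$ there is $\zeta_1=\zeta_1(h,m,\eta)>0$ with the following property. Suppose that the instance has value at most $\zeta_1$ and $M$ is large enough. Let $A$ and $A'$ each have law $\nu_{1/m}$, under any coupling that is independent of $(u,z)$. Then*
$${\rm asc}_{7h+4}\big(h\mathbf 1_A-h\mathbf 1_{A'}-2\cdot\mathbf 1\big)\le5\eta.$$

*Proof.* We omit $u$ from the notation and fix $\rho$. By (3), up to $o(1)$ we must bound the probability that
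$$g^\rho(z+h\mathbf 1_A)>g^{\rho+7h+4}(z+h\mathbf 1_{A'}+2\cdot\mathbf 1).\tag{7}$$

*Step 1: Reduction to monotone set functions.* Choose $\alpha$ as in Lemma 2 with $h^2\alpha\le\eta$, and let $T\sim\nu_\alpha$ be independent of everything else. Put $p_0=1/m$. Then $A'\cup T\sim\nu_{p_2}$ for a constant $p_2\in(p_0,1)$. Let $p_1=(p_0+p_2)/2$ and $\rho'=\rho+4h+3$. For fixed $(u,z)$, define
$$F_1(B)=\max_{B'\subseteq B}g^\rho(z+h\mathbf 1_{B'}),\qquad F_2(B)=\max_{B'\subseteq B}g^{\rho'}(z+h\mathbf 1_{B'}+\mathbf 1).$$
Both functions are nondecreasing in $B$.

Use (4), and then Lemma 2 at the offset $z+h\mathbf 1_{A'}+\mathbf 1$, which (3) permits. Except with probability $\eta+o(1)$, this gives
$$F_2(A'\cup T)\le g^{\rho'+2h}(z+h\mathbf 1_{A'}+\mathbf 1+h\mathbf 1_T)\le g^{\rho'+3h+1}(z+h\mathbf 1_{A'}+2\cdot\mathbf 1).$$
Since $\rho'+3h+1=\rho+7h+4$, the event (7) has probability at most
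$$\Pr[F_1(A)>F_2(A'\cup T)]+\eta+o(1).\tag{8}$$

*Step 2: Comparison with a quantile.* For fixed $(u,z)$, let $\theta$ be the largest number with $\nu_{p_0}(F_1\ge\theta)\ge\eta$. Then $\nu_{p_0}(F_1>\theta)<\eta$. Call $(u,z)$ *coarse* if $\nu_{p_2}(F_2<\theta)\ge\eta$.

The event in (8) requires $F_1(A)>\theta$ or $F_2(A'\cup T)<\theta$. If $(u,z)$ is not coarse, its conditional probability is therefore at most $2\eta$.

*Step 3: Coarse pairs are rare.* Let $(u,z)$ be coarse. Apply Lemma 1(i) to $\{F_1\ge\theta\}$ with densities $p_0<p_1$. Apply Lemma 1(ii) to $\{F_2<\theta\}$ with densities $p_1<p_2$. Let $Q$ be the union of the two resulting sets, so that $|Q|\le K=K(h,m,\eta)$. By monotonicity, a set $B\sim\nu_{p_1}$ satisfies
$$F_1(B\cup Q)\ge\theta>F_2(B\setminus Q)$$
with probability at least $0.8$.

This event depends only on $B\setminus Q$. Hence, with probability at least $\delta=0.8(1-p_1)^K$, it holds and also $B\cap Q=\emptyset$. In that case, (4) shows that $z'=z+h\mathbf 1_B$ satisfies
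$$g^{\rho+h}(z'+h\mathbf 1_Q)\ge F_1(B\cup Q)>F_2(B)\ge g^{\rho+4h+3}(z'+\mathbf 1).$$
This is the event of Lemma 3 for the pair $(u,z')$, with $\rho+h$ in place of $\rho$.

Draw $B$ independently of $(u,z)$. By (3), the law of $(u,z')$ is within $o(1)$ of the law of $(u,z)$. Take $\zeta_1=\zeta_0(h,K,\delta\eta)$. Lemma 3 then gives
$$\delta\Pr[(u,z)\text{ is coarse}]\le\delta\eta+o(1).$$
Together with (8) and Step 2, this bounds the probability of (7) by $4\eta+o(1)$, uniformly in $\rho$. The lemma follows for large $M$. ∎

**Proof of Theorem 1(b).** Fix $l$ and a deficient pair $(l,a)$. With the indices from (2), let $A_i=\chi^{-1}(c_i)$ and $A_i'=\chi^{-1}(c_i')$. Each of these sets has law $\nu_{1/m}$. Since $h=2J$ and $\lambda=h\lambda_0$,
$$X_a=\sum_{i=1}^J\big(h\mathbf 1_{A_i}-h\mathbf 1_{A_i'}-2\cdot\mathbf 1\big)-j\mathbf 1,\qquad\text{where } j=\lambda|\mu_{l,a}|-h.$$
The integer $j$ is nonnegative because $\lambda_0|\mu_{l,a}|\ge1$. By (4), ${\rm asc}_j(-j\mathbf 1)=0$. Lemma 4 and (6) now give ${\rm asc}_W(X_a)\le5J\eta+o(1)$. Taking $\rho=0$,
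$$\Pr\big[f(z+(X_a)^u)>g_u^W(z)\big]\le5J\eta+o(1).$$

We may assume $\epsilon<1$. Choose $\eta=\epsilon/(10J\max_ln_l)$, then $\zeta=\zeta_1(h,m,\eta)$, and finally a large constant $M$. By a union bound, given $l$, with probability at least $1-\epsilon$ no deficient positive strictly outranks the top negative.

On this event, $\ell(s(f;S))\ge\ell^<(\mu_l)$. The top $k$ negatives have equal scores, so (1) gives $\widehat R(f;S)=\ell(s(f;S))$. Averaging over $l$ completes the proof. ∎

## Appendix B. Proofs for Sections 5 and 6

**From Theorem 1 to learners.** Suppose that, in a reduction as in Theorem 1, satisfiable formulas give distributions in a class $\mathcal K$, while unsatisfiable formulas force risk at least $a'$. Suppose also that a learner guarantees risk $a<a'$ on $\mathcal K$.

Run the learner on the sampler, and reject if it fails to output a circuit within its time bound. Otherwise, estimate the risk of its output on fresh users, and accept if the estimate is below $(a+a')/2$. This decides satisfiability with bounded error. Hence NP $\subseteq$ BPP, which implies NP = RP (Ko, 1982).

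**Proof of Proposition 1.** The set $\mathcal C$ is a rational polyhedral cone, and sorting provides a separation oracle for it. Step 2 therefore takes polynomial time.

Consider a pair that some $w_i$ does not tie. Its score difference under $\sum_ia^iw_i$ is a nonzero polynomial in $a$ of degree at most $T$. There are at most $T$ pairs, so a suitable $a$ exists in Step 3. Thus $\bar w\in\mathcal C$, and any pair tied by $\bar w$ is tied by every element of $\mathcal C$.

For $s\in\mathcal A$, at most $r\beta$ of the numbers $\tau_1(s)\ge\dots\ge\tau_\beta(s)$ are negative. So $\tau_j(s)\ge0$ whenever $j=\lceil(1-r)\beta\rceil\ge1$. Hence $w^*\in\mathcal C$.

Take a user with $j\ge1$, let $s=s(\bar w;S)$, and suppose that $s_{(j)}\le0$. Since $\tau_j(s)\ge0$, all of $s_{(j)},\dots,s_{(n_+)}$ are zero. So $n_+-j+1$ positives tie with a negative under $\bar w$, and hence also under $w^*$. At most $j-1<\beta$ positives then have positive margin under $w^*$. This contradicts $\ell=0$ on $\mathcal A$.

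Therefore $s_{(j)}>0$, and $\ell(s)\le1-j/\beta\le r$. If $j=0$, then $r=1$ and there is nothing to prove. ∎

**Proof of Proposition 2.** On $m\ge d$ users, membership is determined by the signs of at most $mn^2$ linear forms in $w$. There are at most $(Cmn^2/d)^d$ sign patterns, for an absolute constant $C$. Shattering requires $2^m\le(Cmn^2/d)^d$, which forces $m=O(d\log n)$. ∎

**Proof of Theorem 2.** (a) Run Algorithm 1 on $O(\epsilon^{-1}d\log n\log(2/\epsilon))$ users. Propositions 1 and 2, with the realizable VC bound (Blumer et al., 1989), give $\Pr_S[\ell(s(\bar w;S))>r]\le\epsilon$ with probability at least $2/3$. By (1), the risk is then at most $r+\epsilon$.

(b) We may assume $r>0$. Take a sorted vector $s\in\mathcal A$ that attains $r$, and let $i$ be the least index with $\tau_i(s)<0$. Then $r=(\beta-i+1)/\beta$. Increase the entries of $s$ slightly, so that they are rational and the entries in positions $i,\dots,n_+$ still have negative sum.

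Let $P$ be uniform on the vectors obtained by cyclically shifting those entries. Its support lies in $\mathcal A$. Its mean $\mu$ has at most $i-1$ nonnegative entries, so $\ell^<(\mu)\ge r$. Apply Theorem 1 to $P$ with accuracy $\epsilon/2$. ∎

**Proof of Corollary 1.** We have $r=0$ exactly when $\tau_\beta\ge0$ throughout $\mathcal A$, so the first claim is Theorem 2(a).

If $r>0$, apply Theorem 1 to the distribution $P$ from the preceding proof, with accuracy $r/2$. Replace each user's negatives by $k$ copies of one of them, chosen uniformly.

For satisfiable formulas this can only increase the margins, so $\mathcal A$ is still satisfied. For unsatisfiable formulas, fix any $f$. The chosen negative has maximal score with probability at least $1/q$, and in that case the user's risk is unchanged. Every $f$ therefore has risk at least $r/(2q)$. Take $\epsilon_0=r/(4q)$. ∎

**Proof of Theorem 3.** For each $n_+$, the envelope $\psi(s)$ is the infimum of $\mathbb E_P\,\phi$ over finitely supported $P$ with mean $s$. It is finite and convex, and hence continuous. For $x\ge0$, the function $\psi(\cdot+x)$ is a convex minorant of $\phi$, so $\psi$ is nonincreasing. Mixing two random vectors shows that $\Gamma_\phi$ is concave. It is therefore continuous on $(\inf\phi,\infty)$.

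(a) The epigraph of $\psi$ is the closed convex hull of finitely many rational polyhedra, so it is a fixed rational polyhedron. Introduce one variable per user that upper bounds the scores of that user's negatives. Since $\psi$ is nonincreasing, minimizing the empirical mean of $\psi(s(w;S))$ becomes a linear program.

Choose $c_1>c$ with $\Gamma_\phi(c_1)\le\Gamma_\phi(c)+\epsilon/2$, and let $w^*$ satisfy $\mathbb E\,\phi(s(w^*;S))<c$. By Markov's inequality, the empirical mean of $\phi(s(w^*;S))$ on a batch of users is below $c_1$ with probability at least $1-c/c_1$. On such a batch, the minimizer has empirical $\psi$-mean below $c_1$. Its empirical $\ell$-mean is then at most $\Gamma_\phi(c_1)$, by the definition of $\Gamma_\phi$.

Solve the program on a sufficiently large constant number of independent batches, and return the solution with the least empirical $\ell$-mean on its own batch. The loss $\ell$ takes $O(k^2)$ values. By Proposition 2, batches of polynomial size make all empirical $\ell$-means accurate to within $\epsilon/2$, uniformly in $w$ and with high probability. By (1), the returned scorer has risk at most $\Gamma_\phi(c)+\epsilon$ with probability at least $2/3$.

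(b) Choose vectors $s^1,\dots,s^L$, with repetitions allowed, such that
$$\frac1L\sum_l\psi(s^l)<c\qquad\text{and}\qquad\frac1L\sum_l\ell(s^l)>\Gamma_\phi(c)-\epsilon/4.$$
Subtract a small positive number from every entry. The first inequality persists by continuity, and the second now holds with $\ell^<$ in place of $\ell$.

Write each $s^l$ as the mean of a finitely supported $P_l$, chosen so that $\frac1L\sum_l\mathbb E_{P_l}\phi<c$. Perturb the atoms and the probabilities slightly to make them rational. This preserves the last inequality, because $\phi$ is continuous. It also keeps the negative entries of the means negative.

Apply Theorem 1 with accuracy $\epsilon/4$. Satisfiable formulas give $\inf_w\mathbb E\,\phi(s(w;S))<c$. Unsatisfiable formulas force risk at least $\Gamma_\phi(c)-\epsilon/2$. ∎

## References

Applebaum, B., Barak, B., and Xiao, D. On basing lower-bounds for learning on worst-case assumptions. *FOCS*, 2008.

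Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

Bartlett, P., Jordan, M., and McAuliffe, J. Convexity, classification, and risk bounds. *JASA*, 2006.

Ben-David, S., Loker, D., Srebro, N., and Sridharan, K. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.

Beygelzimer, A., Pál, D., Szörényi, B., Thiruvenkatachari, D., Wei, C.-Y., and Zhang, C. Bandit multiclass linear classification: Efficient algorithms for the separable case. *ICML*, 2019.

Bhattacharyya, A., Ghoshal, S., and Saket, R. Hardness of learning noisy halfspaces using polynomial thresholds. *COLT*, 2018.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

Budhiraja, A., Hiranandani, G., Yarrabelly, N., Choure, A., Koyejo, O., and Jain, P. Rich-item recommendations for rich-users via GCNN: Exploiting dynamic and static side information. arXiv:2001.10495, 2020.

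Calauzènes, C., Usunier, N., and Gallinari, P. On the (non-)existence of convex, calibrated surrogate losses for ranking. *NeurIPS*, 2012.

Cohen, W., Schapire, R., and Singer, Y. Learning to order things. *JAIR*, 1999.

Daniely, A. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

Dinur, I., Guruswami, V., Khot, S., and Regev, O. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 2005.

Dinur, I. and Safra, S. On the hardness of approximating minimum vertex cover. *Annals of Mathematics*, 2005.

Feige, U. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

Friedgut, E. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.

Gopalan, P., Khot, S., and Saket, R. Hardness of reconstructing multivariate polynomials over finite fields. *SIAM J. Comput.*, 2010.

Guruswami, V., Håstad, J., Manokaran, R., Raghavendra, P., and Charikar, M. Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM J. Comput.*, 2011.

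Guruswami, V. and Raghavendra, P. Hardness of learning halfspaces with noise. *SIAM J. Comput.*, 2009.

Hiranandani, G., Vijitbenjaronk, W., Koyejo, O., and Jain, P. Optimization and analysis of the pAp@k metric for recommender systems. *ICML*, 2020.

Kar, P., Narasimhan, H., and Jain, P. Surrogate functions for maximizing precision at the top. *ICML*, 2015.

Khot, S. and Saket, R. On the hardness of learning intersections of two halfspaces. *JCSS*, 2011.

Ko, K.-I. Some observations on the probabilistic algorithms and NP-hard problems. *Information Processing Letters*, 1982.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Raghavendra, P. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

Raz, R. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

Zhang, M. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.
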